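\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\vt}{\vartheta}

\title{Limits to the Clustering of Football Possessions:\\
Polynomial Error Bounds for Point Process Mixtures with an Absorbing Mark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately possessions can be assigned to clusters in the mixture model of Amezouwui, Gelein, Marbac and Sorel, where a possession runs through $E$ transient event types until the ball is lost. We consider two equally likely clusters whose parameters agree up to a factor $e^{\delta}$ and whose gamma shapes lie in a fixed compact range. Let $I$ be their Kullback--Leibler divergence, computed without truncation at the edges of the pitch. For every fixed $\delta$, the smallest possible misclassification probability has order $I^{-E}$ as $I\to\infty$, whereas the known lower bounds are exponential in $I$. As $\delta\to0$, it is equivalent, uniformly in $I$, to the probability that a Student variable with $2E$ degrees of freedom exceeds $\sqrt{I/2}$. If the transitions between transient types have probabilities bounded away from zero, both results hold with $E$ replaced by one. For fixed $\delta$, exact recovery of $n$ labels therefore requires a mean possession length of order at least $n^{1/E}$, even when the parameters are known.
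\end{abstract}

\noindent\textbf{Keywords:} absorbing Markov chains, Bayes error, clustering, marked point processes, mixture models, phase-type distributions

\section{Introduction}

Clusters of football possessions can be used to fill a virtual training session with situations of one tactical kind. A possession placed in the wrong cluster then gives the player the wrong exercise. For this application, Amezouwui et al.\ (2025) introduced a mixture of marked point processes in which event types follow an absorbing Markov chain, waiting times are gamma distributed, and locations move by truncated Gaussian steps. They prove identifiability and summarize each cluster by indicators, among them the expected number of events of each type. In their simulations, the estimated partition improves with the number of possessions. This improvement stops at the Bayes error, which remains when the parameters are known. We ask how small that error can be, and what the indicators say about it.

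For trajectories of fixed length, the error is governed by an exponential. Miles and Webber (2024) give a lower bound for mixtures of Markov chains that decays exponentially in the Kullback--Leibler divergence between components. Lee et al.\ (2025) obtain instance-dependent lower bounds and nearly matching algorithms for ergodic chains. For well-separated components of this kind, a length of order $\log n$ is enough to recover $n$ labels (see also Khalifa, 2026). Hasegawa (2026) bounds the Bayes error of Markov jump processes through their dynamical activity. The general inequality of Bretagnolle and Huber (1979), which is also exponential in the divergence, applies to possessions as it does to any other data.

A possession, however, ends at a time chosen by the chain. The divergence is an average over long and short possessions, while the errors are made on the short ones. A chain with few states cannot make short possessions very rare. For absorption times, this restriction was quantified by Aldous and Shepp (1987) and O'Cinneide (1991) in continuous time, and by Telek (2000) in discrete time. These works concern the duration of one chain. In clustering, two chains are compared, and their transitions, waiting times and displacements may all differ.

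We show that the restriction determines the optimal clustering error. Suppose that two clusters have parameters within a factor $e^\delta$ of each other and gamma shapes in a compact range. Let $I$ be their divergence with the truncation ignored. The smallest possible error then has order $(1+I)^{-E}$. As $\delta\to0$, it is equivalent to
\[
\Pp\bigl(T_{2E}>\sqrt{I/2}\bigr),
\]
where $T_\nu$ is a Student variable with $\nu$ degrees of freedom. Two Gaussian laws with a common variance and divergence $I$ give the same expression with $\nu=\infty$. The equivalence is uniform in $I$, and it holds although the transition probabilities may be arbitrarily small and of different orders. When the event types mix well, only two degrees of freedom remain, whatever the value of $E$.

Section~\ref{sec:model} sets out the model and the error to be bounded. Section~\ref{sec:bounds} states the bounds, shows that they are sharp, and relates them to earlier work. Section~\ref{sec:data} draws consequences for soccer data, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

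\section{Model description}\label{sec:model}

\subsection{Possessions and summary indicators}

A component has parameter $\vt=(\Gamma,\rho,\eta)$. A possession starts in state $S_0=0$ at a point $u_0$ of a rectangular pitch. Its event types $S_1,\dots,S_M$ form a Markov chain, stopped at the first visit to the absorbing type $E+1$. The transition matrix $\Gamma$ has rows $0,\dots,E$ and columns $1,\dots,E+1$, and its entries are strictly positive. Given $S_j=e$, the waiting time $\Delta t_j$ is gamma with shape $\rho_{e,1}$ and scale $\rho_{e,2}$. The two coordinates of the new location are then drawn independently. Coordinate $h$ is Gaussian, centered at its previous value, with variance $\eta_{h,e}^2\Delta t_j$, and conditioned to stay on the pitch. We write $p_\vt$ for the density of a possession given $u_0$.

In a mixture with $K$ components, the labels of the possessions are independent, with probabilities $\pi_1,\dots,\pi_K$. Each possession may start at a fixed point or where the previous one ended. Our lower bounds are uniform in $u_0$ and cover both conventions.

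Let $V_e$ be the number of events of type $e\in\{1,\dots,E\}$. The indicators of Lemma~2 of Amezouwui et al.\ (2025) are
\[
\kappa_e=\Ex V_e,\qquad \lambda=\Ex M=1+\sum_{e=1}^E\kappa_e .
\]
We call $\Gamma$ \emph{$\gamma$-mixing} if $\Gamma[e,e']\ge\gamma>0$ for all $e,e'\in\{1,\dots,E\}$. This sets no lower limit on the probability of losing the ball.

\subsection{Clustering error and separation between components}

For two equally likely components $\vt$ and $\vt'$, the Bayes error is
\[
B=\frac12\int\min(p_\vt,p_{\vt'}).
\]
Expectations, and in particular $\kappa_e$ and $\lambda$, refer to $\vt$.

We compare the model with a \emph{free model}, in which the pitch has no edges. There, after the displacements are divided by $\sqrt{\Delta t_j}$, an event of type $e$ carries a mark with density
\[
q_e=\mathrm{Gamma}(\rho_{e,1},\rho_{e,2})\otimes\mathcal N(0,\eta_{1,e}^2)\otimes\mathcal N(0,\eta_{2,e}^2).
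\]
The marks are independent given the types. Let $B^\circ$ be the Bayes error in the free model. A visit to $e$ reveals one mark and one transition, with divergence
\[
D_e=\mathrm{KL}(q_e\,\|\,q'_e)+\mathrm{KL}\bigl(\Gamma[e,\cdot]\,\|\,\Gamma'[e,\cdot]\bigr).
\]
The first term is omitted for $e=0$ and the second for $e=E+1$. The divergence between the two free models is
\[
I=D_0+\sum_{e=1}^E\kappa_eD_e+D_{E+1}.
\]
It equals $\mathrm{KL}(p_\vt\|p_{\vt'})$ when $\eta=\eta'$. We write $D=(D_1,\dots,D_E)$.

\begin{assumption}\label{ass}
For given $\delta>0$ and $a\ge1$:
\begin{enumerate}
\item Each transition probability, shape, scale and spatial parameter of $\vt'$ is within a factor $e^{\delta}$ of the corresponding parameter of $\vt$.
\item The gamma shapes of both components lie in $[1/a,a]$.
\end{enumerate}
\end{assumption}

This assumption limits what a single event can reveal. It does not bound $\lambda$ or $I$.

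\section{Lower bounds on the clustering error}\label{sec:bounds}

\subsection{Model properties}

Truncation makes each displacement depend on the current location, so a possession is not a finite-state object. The first lemma removes this dependence from the lower bounds.

\begin{lemma}\label{lem:free}
For all $\vt,\vt'$ and $u_0$, we have $B\ge B^\circ$, with equality if $\eta=\eta'$.
\end{lemma}

The second lemma bounds the transform
\[
L(x)=\Ex\prod_{e=1}^E(1+x_e)^{-V_e},\qquad x\in[0,\infty)^E,
\]
using only the indicators. It allows zeros in $\Gamma$, provided that absorption is certain from every state. Given numbers $\kappa_e\ge1$, the \emph{serial chain} has $\Gamma[0,1]=1$, $\Gamma[e,e]=1-1/\kappa_e$ and $\Gamma[e,e+1]=1/\kappa_e$. Its visit counts are independent geometric variables with means $\kappa_e$.

\begin{lemma}\label{lem:visits}
Put $\bar\kappa_e=\max(\kappa_e,1)$. Then
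\begin{equation}\label{eq:visits}
L(x)\ge\prod_{e=1}^E(1+\bar\kappa_ex_e)^{-\kappa_e/\bar\kappa_e}\ge\prod_{e=1}^E(1+\kappa_ex_e)^{-1},
\end{equation}
with equality throughout for the serial chain. If $\Gamma$ is $\gamma$-mixing, then also
\begin{equation}\label{eq:mix}
L(x)\ge\frac{1-\gamma^{-2}\max_ex_e}{1+\sum_e\kappa_ex_e}.
\end{equation}
\end{lemma}

\subsection{Polynomial bounds}

The two lemmas give a fully explicit bound that does not need Assumption~\ref{ass}.

\begin{proposition}\label{prop:explicit}
Let $\beta_e=\int\sqrt{q_eq'_e}$ and $y_e=\min_{e'}\Gamma'[e,e']/\Gamma[e,e']$. Then
\[
B\ge\frac{y_0\beta_{E+1}^2}{4}\prod_{e=1}^E\Bigl\{1+\kappa_e\Bigl(\frac1{y_e\beta_e^2}-1\Bigr)\Bigr\}^{-1}.
\]
\end{proposition}

Here $1-y_e$ is of first order in the difference between the transition matrices. The next result involves only the divergences, which are of second order.

\begin{theorem}\label{thm:poly}
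Under Assumption~\ref{ass}, there is $c=c(a,\delta)>0$ such that
\[
B\ge c^E\prod_{e=1}^E(1+\kappa_eD_e)^{-1}\ge c^E\Bigl(1+\frac IE\Bigr)^{-E}.
\]
If $\Gamma$ is also $\gamma$-mixing, then $B\ge c'/(1+I)$, with $c'=c'(a,\delta,E,\gamma)>0$.
\end{theorem}

The bound on the ratios of transition probabilities cannot be replaced by smallness of the $D_e$. Take $E=1$, equal mark laws, and a common first row whose probability of immediate loss tends to zero. Let the ball be lost from type~1 with probability $r$ under $\vt$ and $re^{-b}$ under $\vt'$. As $r\to0$, we have $D_1\to0$ and $I\to b-1+e^{-b}$. The rule that chooses $\vt'$ when $rV_1>b$ has limiting error at most $(1+b)e^{-b}/2$, which is exponentially small in $I$.

\subsection{The exact bound for weakly separated components}

Let $\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of the chain. Define the accumulated information
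\[
A=\sum_{j=1}^{M-1}D_{S_j}\xi_j .
\]
We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{theorem}\label{thm:student}
There are $c,C>0$, depending only on $a$, with the following property. Suppose that Assumption~\ref{ass} holds with $\delta\le c/E$, and put $\varepsilon=CE^{3/2}\delta\log(1/\delta)$. Then
\begin{equation}\label{eq:approx}
\left|\frac{B^\circ}{\Ex\,\Phi(-\sqrt{A/2})}-1\right|\le\varepsilon .
\end{equation}
If at most $E'\ge1$ of the numbers $D_1,\dots,D_E$ are nonzero, then
\begin{equation}\label{eq:student}
B\ge(1-\varepsilon)_+\,\Ex\,\Phi\Bigl(-\sqrt{\textstyle\frac12\sum_{e=1}^E\kappa_eD_e\xi_e}\Bigr)
\ge(1-\varepsilon)_+\,\Pp\bigl(T_{2E'}>\sqrt{I/2}\bigr).
\end{equation}
If $\Gamma$ is $\gamma$-mixing, then
\begin{equation}\label{eq:t2}
B\ge\bigl(1-\varepsilon-C\delta/\gamma\bigr)\,\Pp\bigl(T_{2}>\sqrt{I/2}\bigr).
\end{equation}
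\end{theorem}

The error in \eqref{eq:approx} is relative and does not depend on $\Gamma$. The approximation therefore remains valid when possessions are very long and $B^\circ$ is very small.

To state sharpness, fix $a$ and $E$. Let $\mathcal B(I,\delta)$ be the infimum of $B$ over all pairs that satisfy Assumption~\ref{ass} and have divergence at most $I$. For $0<\gamma<1/E$, let $\mathcal B_\gamma(I,\delta)$ be the same infimum restricted to $\gamma$-mixing $\Gamma$.

\begin{theorem}\label{thm:sharp}
For all $I>0$ and $\delta>0$,
\begin{equation}\label{eq:upper}
\mathcal B(I,\delta)\le\Pp\bigl(T_{2E}>\sqrt{I/2}\bigr),\qquad
\mathcal B_\gamma(I,\delta)\le\Pp\bigl(T_{2}>\sqrt{I/2}\bigr).
\end{equation}
In each inequality, the ratio of the two sides tends to one as $\delta\to0$, uniformly in $I>0$. For fixed $\delta$, up to factors independent of $I$,
\[
\mathcal B(I,\delta)\asymp(1+I)^{-E},\qquad \mathcal B_\gamma(I,\delta)\asymp(1+I)^{-1}.
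\]
\end{theorem}

The pairs used to prove \eqref{eq:upper} have strictly positive transition matrices and different gamma parameters for every type. They satisfy the identifiability assumption of Amezouwui et al.\ (2025).

The bounds extend to any number of clusters.

\begin{corollary}\label{cor}
Suppose that components $k$ and $l$ of a $K$-component mixture satisfy Assumption~\ref{ass} and have proportions at least $\pi_*$. Let $\lambda_k$ be the mean length in component $k$. Consider any rule that labels $n$ possessions, possibly using the true parameters. For some $c=c(a,\delta,E)>0$:
\begin{enumerate}
\item Each possession is mislabeled with probability at least $c\pi_*\lambda_k^{-E}$.
\item All labels are recovered, up to a permutation, with probability at most $K!\exp(-c\pi_*n\lambda_k^{-E})$.
\end{enumerate}
If $\Gamma_k$ is $\gamma$-mixing, $\lambda_k^{-E}$ can be replaced by $\lambda_k^{-1}$, with $c$ depending also on $\gamma$. Without mixing, for every fixed $\delta$, the order $\lambda_k^{-E}$ is attained by two-component mixtures with $\lambda_k\to\infty$.
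\end{corollary}

\subsection{Connection to the results of Aldous and Shepp (1987) and O'Cinneide (1991)}

Aldous and Shepp showed that the Erlang law has the smallest coefficient of variation among phase-type laws of a given order. O'Cinneide strengthened this to the convex order at a given mean. The variable $A$ is of phase type, with order at most $E$. Once \eqref{eq:approx} is proved, the Student bound could therefore also be deduced from O'Cinneide's theorem. Lemma~\ref{lem:visits} belongs to this line of work. It is a discrete-time inequality with one factor for each type, and we claim no priority for its continuous-time analogue. The main new steps are Lemma~\ref{lem:free} and the uniform passage from the error between two different chains to a functional of one chain, in Theorems~\ref{thm:poly} and~\ref{thm:student}.

Several other ideas are borrowed. Lemma~\ref{lem:free} compares experiments through their quantiles, as in Lehmann (1988). Entrywise stability of Markov chains goes back at least to Freidlin and Wentzell (1998, Chapter~6) and O'Cinneide (1993); we need it for complex weights. Normal approximations with random information are studied by Jeganathan (1982). Averages of Gaussian error probabilities over gamma variables, and their evaluation through Laplace transforms, are familiar from fading channels (Craig, 1991; Simon and Alouini, 2005).

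\section{Consequences for the analysis of soccer events data}\label{sec:data}

The Ligue~1 data of Amezouwui et al.\ (2025) have $E=13$ transient types. Table~\ref{tab} gives the divergence needed to reach a given error between two equally likely clusters, in the limit $\delta\to0$. Each entry is twice the square of a Student or normal quantile. For an error of $1\%$, well-mixing chains need about nine times the divergence that the Gaussian formula suggests.

\begin{table}[h]
\centering
\begin{tabular}{lcrrr}
\toprule
Setting & Degrees of freedom & $5\%$ & $1\%$ & $0.1\%$\\
\midrule
Gaussian benchmark & $\infty$ & 5.4 & 10.8 & 19.1\\
Any chain with 13 types & 26 & 5.8 & 12.3 & 23.6\\
Clusters differing at two types only & 4 & 9.1 & 28.1 & 102.9\\
$\gamma$-mixing chain, $\gamma$ fixed & 2 & 17.1 & 97.0 & 997.0\\
\bottomrule
\end{tabular}
\caption{Divergence $I$ required for a given Bayes error as $\delta\to0$.}\label{tab}
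\end{table}

These figures describe the model and are not error estimates for the four fitted clusters, which need not be weakly separated. Proposition~\ref{prop:explicit} applies to those clusters, but it needs parameter estimates that are not reported.

One consequence can be read from the published indicators alone. Put $1+x_e=e^{t}$ in the first inequality of \eqref{eq:visits} and take logarithms. The two sides agree to first order at $t=0$, and the second-order terms give
\[
\operatorname{Var}M\ge\sum_{e=1}^E\kappa_e(\kappa_e-1)_+ .
\]
With the values in Table~6 of Amezouwui et al., the standard deviation of the number of events is at least $1.6$, $5.4$, $4.9$ and $7.6$ in Clusters~1 to~4, whose means are $5.6$, $11.6$, $11.0$ and $15.0$. No transition matrix with the reported indicators produces more regular possessions.

\section{Conclusion}\label{sec:concl}

When single events carry bounded information, in the sense of Assumption~\ref{ass}, the absorbing mark makes the clustering error at least polynomial in the mean possession length. The best exponent is the number of transient types. It is achieved by chains that pass through the types one after another, and it falls to one when the types mix well. A better estimation algorithm or a larger sample cannot remove this error.

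We have identified the exact constant only for two equally likely clusters as $\delta\to0$. For fixed $\delta$ or unequal proportions, we determine the order of the error but not its constant. We also leave open whether the Student bound holds with $I$ replaced by the divergence of the truncated model when the spatial parameters differ.

\appendix
\section{Proofs of the mathematical results}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $f_\sigma$ be the density of $\mathcal N(u,\sigma^2)$ conditioned on an interval containing $u$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. We first prove that
\begin{equation}\label{eq:onestep}
\int\min(f_\sigma,bf_{\sigma'})\ge\int\min(\phi_\sigma,b\phi_{\sigma'})\qquad\text{for all }b,\sigma,\sigma'>0.
\end{equation}

\emph{Step 1: a comparison of two profiles.} Under $f_\sigma$, let $X$ be the distance to $u$ divided by $\sigma$. Its density is $f=\phi w$ on $(0,\infty)$, where $w$ is nonincreasing. We take $w$ right-continuous. Monotonicity of $w$ gives $m:=\Ex X^2\le1$. Let $z=z(p)$ be the $p$-quantile of $X$. Put $H=2\Phi-1$ and $y=H^{-1}(p)$, and define
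\[
g(p)=\int_0^z(m-x^2)f(x)\,dx=\int_z^\infty(x^2-m)f(x)\,dx,\qquad g_0(p)=yH'(y).
\]
Both functions are continuous on $[0,1]$ and vanish at the endpoints. We claim that $g\le g_0$.

Let $0<p<1$ and $z_*=\max(z,\sqrt m)$. For $x>z$ we have $(x^2-m)w(x)\le(x^2-m)w(z_*)$. Moreover,
\[
0\le\int_z^\infty(x^2-m)\phi(x)\,dx=z\phi(z)+(1-m)\Phi(-z)\le\phi(z)\,\frac{z^2+1-m}{z}.
\]
Since $w(z_*)\le w(z)$, it follows that
\begin{equation}\label{eq:profile}
g(p)\le f(z)\,\frac{z^2+1-m}{z}.
\end{equation}
Suppose that $g-g_0$ has a positive maximum at $p$. We have $g'=m-z^2$ and $g_0'=1-y^2$, so $y^2=z^2+1-m$ at that point. The right derivative of $g'-g_0'$ is nonpositive there. This reads $-2z/f(z)\le-2y/H'(y)$, or $f(z)/z\le H'(y)/y$. Then \eqref{eq:profile} gives $g(p)\le yH'(y)=g_0(p)$, a contradiction.

\emph{Step 2: one displacement.} Let $F_\sigma(r)$ be the probability under $f_\sigma$ that the distance to $u$ is at most $r$. Differentiation gives $\sigma\partial_\sigma F_\sigma(r)=-g(F_\sigma(r))$, where $g$ is the profile for this $\sigma$. Hence, when $0<F_\sigma(r)<1$,
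\[
\sigma\partial_\sigma\log H^{-1}(F_\sigma(r))=-\frac{g(F_\sigma(r))}{g_0(F_\sigma(r))}\ge-1 .
\]
Thus $\sigma H^{-1}(F_\sigma(r))$ is nondecreasing in $\sigma$.

By symmetry, it suffices to prove \eqref{eq:onestep} for $\sigma<\sigma'$. Both likelihood ratios then increase with the distance to the center. The two sides of \eqref{eq:onestep} are therefore
\[
\inf_r\{1-F_\sigma(r)+bF_{\sigma'}(r)\}\quad\text{and}\quad\inf_{r}\{1-H(r/\sigma)+bH(r/\sigma')\}.
\]
Given $r$, put $r^\circ=\sigma H^{-1}(F_\sigma(r))$. Then $H(r^\circ/\sigma)=F_\sigma(r)$ and $H(r^\circ/\sigma')\le F_{\sigma'}(r)$. This proves \eqref{eq:onestep}.

\emph{Step 3: a whole possession.} Condition on the types and the waiting times. We have $2B=\Ex\min(1,Y_0Y_1\cdots Y_{2M})$, where $Y_0$ is the likelihood ratio of the types and times, and $Y_1,\dots,Y_{2M}$ are those of the successive coordinates. The same formula gives $2B^\circ$, with conditionally independent factors $Y_j^\circ$ in place of $Y_j$ for $j\ge1$. We take these independent of the actual locations. By \eqref{eq:onestep},
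\[
\Ex[\min(1,bY_j)\mid\text{earlier coordinates}]\ge\Ex\min(1,bY_j^\circ)\qquad\text{for all }b>0.
\]
Replacing $Y_j$ by $Y_j^\circ$ for $j=2M,\dots,1$ in turn can therefore only decrease the expectation. If $\eta=\eta'$, all these factors equal one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
Let $L_e=L_e(x)$ be the transform for the chain started at $e$, counting that first visit, and let $L_{E+1}=1$. Writing $L=L(x)$, we have
\begin{equation}\label{eq:first}
v_e:=(1+x_e)L_e=\sum_{e'}\Gamma[e,e']L_{e'}\le1,\qquad L=\sum_{e'}\Gamma[0,e']L_{e'} .
\end{equation}
For any function $W$, telescoping along the possession gives
\begin{equation}\label{eq:tele}
W(1)-\Ex W(L_{S_1})=\sum_{e=1}^E\kappa_e\Bigl\{\sum_{e'}\Gamma[e,e']W(L_{e'})-W(L_e)\Bigr\}.
\end{equation}
Take $W=\min(\cdot,t)$ with $t\in[0,1]$. Jensen's inequality and $\Ex W(L_{S_1})\le L$ yield
\[
t\le F(t):=L+\sum_{e=1}^E\kappa_e\,\bigl|[L_e,v_e]\cap[0,t]\bigr|,
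\]
where $|\cdot|$ denotes length. In particular, $F(0)=L$ and $F(1)\ge1$. For $t\in[L_e,v_e]$,
\[
F(t)\ge\max\{t,\;F(L_e)+\kappa_e(t-L_e)\}\ge L_e+\bar\kappa_e(t-L_e).
\]
Therefore
\[
\log\frac1L\le\int_0^1\frac{F'(t)}{F(t)}\,dt=\sum_e\kappa_e\int_{L_e}^{v_e}\frac{dt}{F(t)}\le\sum_e\frac{\kappa_e}{\bar\kappa_e}\log(1+\bar\kappa_ex_e).
\]
This is the first inequality in \eqref{eq:visits}. The second follows from $(1+x)^\kappa\le1+\kappa x$ for $\kappa\le1$. A geometric variable $V$ on $\{1,2,\dots\}$ with mean $\kappa$ has $\Ex(1+x)^{-V}=(1+\kappa x)^{-1}$, which gives the equality case.

Now let $\Gamma$ be $\gamma$-mixing. Let $L^+$ and $L^-$ be the largest and smallest of $L_1,\dots,L_E$, with $L^+=L_{e_*}$. By \eqref{eq:first},
\[
L^+\le v_{e_*}\le L^+-\gamma(L^+-L^-)+\Gamma[e_*,E+1].
\]
The ball is lost only once, so $\kappa_{e_*}\Gamma[e_*,E+1]\le1$. Also, $\kappa_{e_*}\ge\sum_e\kappa_e\Gamma[e,e_*]\ge\gamma\sum_e\kappa_e$. Since $L\ge L^-$, we obtain $L^+\le L+(\gamma^2\sum_e\kappa_e)^{-1}$. Taking for $W$ the identity in \eqref{eq:tele} gives
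\[
1-L=\sum_e\kappa_ex_eL_e\le L\sum_e\kappa_ex_e+\gamma^{-2}\max_ex_e,
\]
which is \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
The probability of a sequence of types under $\Gamma'$ is at least $y_0\prod_ey_e^{V_e}$ times its probability under $\Gamma$, and this factor is at most one. Given the types, let $q$ and $q'$ be the joint densities of the free marks. The Cauchy--Schwarz inequality gives
\[
\int\min(q,q')\ge\frac12\Bigl(\int\sqrt{qq'}\Bigr)^2=\frac12\beta_{E+1}^2\prod_e\beta_e^{2V_e}.
\]
Hence $B^\circ\ge\frac14y_0\beta_{E+1}^2\,\Ex\prod_e(y_e\beta_e^2)^{V_e}$. Apply Lemmas~\ref{lem:free} and~\ref{lem:visits}.
\end{proof}

The theorems need two auxiliary lemmas. The first concerns the linear system
\begin{equation}\label{eq:system}
\Bigl(k_e+\sum_{e'\ne e}w_{ee'}\Bigr)U_e=\sum_{e'\ne e}w_{ee'}U_{e'}\quad(1\le e\le E),\qquad U_{E+1}=1,
\end{equation}
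where $e'$ ranges over $\{1,\dots,E+1\}$ and the coefficients are complex. We use the following form of the matrix-tree theorem (Chaiken, 1982). Add a vertex $\dagger$ and put $w_{e\dagger}=k_e$. A \emph{forest} is a map $\varphi:\{1,\dots,E\}\to\{1,\dots,E+1,\dagger\}$ without cycles or fixed points. Its weight is $\prod_ew_{e\varphi(e)}$. Let $N$ be the total weight of all forests, and let $N_e$ be the total weight of those in which iteration from $e$ ends at $E+1$. Then $N$ is the determinant of \eqref{eq:system}, and $U_e=N_e/N$ if $N\ne0$.

\begin{lemma}\label{lem:forest}
Let $w_{ee'}=\theta_{ee'}\Gamma[e,e']$ for $e'\neq e$, and let $k_e=\theta_ex_e$ with $x_e\ge0$.
\begin{enumerate}
\item If all the multipliers $\theta_{ee'},\theta_e$ lie in $[1/b,b]$, then $U_e\le b^{2E}L_e(x)$.
\item If they are complex and within $r\le1/(10E)$ of one, then $|U_e/L_e(x)-1|\le3Er$.
\item For $b\ge1$, we have $L(bx)\ge b^{-E}L(x)$.
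\end{enumerate}
\end{lemma}

\begin{proof}
When all multipliers equal one, \eqref{eq:system} is the first equation of \eqref{eq:first}. Thus $L_e(x)=N_e/N$, where all forest weights are nonnegative and $N_e,N>0$. Each weight is a product of $E$ factors. In the first case, each of $N_e$ and $N$ changes by a factor in $[b^{-E},b^E]$. In the second, each changes by a relative amount at most $(1+r)^E-1\le1.06\,Er$. Finally, replacing $x$ by $bx$ does not decrease $N_e$ and multiplies $N$ by at most $b^E$. Averaging over the first row of $\Gamma$ gives the third claim.
\end{proof}

For a visit to $e$ in the free model, write $\ell=\ell_1+\ell_2$ for the log-likelihood ratio of $\vt$ against $\vt'$. Here $\ell_1$ comes from the outgoing transition and $\ell_2$ from the mark. They are independent, with $\Ex\ell=D_e$ and $\Ex e^{-\ell}=1$. We set $\ell_2=0$ for $e=0$ and $\ell_1=0$ for $e=E+1$. Let $\Lambda$ be the sum of these terms over the possession, so that
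\[
2B^\circ=\Ex\min(1,e^{-\Lambda}).
\]

\begin{lemma}\label{lem:onevisit}
Suppose that Assumption~\ref{ass} holds with $\delta\le\delta_0$. There are $c_0,C>0$, depending only on $a$ and $\delta_0$, such that for every $e$,
\[
D_e\le C\delta^2,\qquad \Ex e^{c_0|\ell_2|/\delta}\le C,\qquad \Ex\bigl[\ell^2e^{c_0|\ell|/\delta}\bigr]\le CD_e .
\]
\end{lemma}

\begin{proof}
We have $|\ell_1|\le\delta$, so $\Ex\ell_1=\Ex[\ell_1+e^{-\ell_1}-1]\asymp\Ex\ell_1^2\le\delta^2$.

Rescale the three coordinates $(t,\zeta_1,\zeta_2)$ of the mark so that the gamma scale and both spatial parameters of $\vt$ equal one. The parameters of $q_e$ and $q'_e$ then lie in a compact set determined by $a$ and $\delta_0$. Let $r\le\delta$ be their largest absolute log-ratio. The marks form a minimal regular exponential family, whose Fisher information is bounded and uniformly positive definite on compact sets. Hence $\Ex\ell_2\asymp r^2$, and $D_e\asymp\Ex\ell_1^2+r^2$.

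Differentiating the log-density in its parameters gives $|\ell_2|\le Cr\Omega$, where $\Omega=1+t+|\log t|+\zeta_1^2+\zeta_2^2$. This variable has an exponential moment bounded in terms of $a$. For small $c_0$, the second claim follows, and independence gives
\[
\Ex\bigl[\ell^2e^{c_0|\ell|/\delta}\bigr]\le C\,\Ex\bigl[(\ell_1^2+r^2\Omega^2)e^{Cc_0\Omega}\bigr]\le C'(\Ex\ell_1^2+r^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Constants depend only on $a$ and $\delta$. For $0<\theta\le c_0/\delta$, Jensen's inequality and Lemma~\ref{lem:onevisit} give $1\le\Ex e^{\theta\ell}\le1+\theta D_e+C\theta^2D_e$. Fix $\theta$ so small that the right side is at most $1+D_e/2$.

Put $J=\prod_{e=1}^E(1+D_e)^{-V_e}$, so that $J\le1$ and $\Ex J=L(D)$. The expectation $\Ex[Je^{\theta\Lambda}]$ is a sum over sequences of types. In this sum, a transition from a transient type $e$ has weight
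\[
w_{ee'}=\frac{\Gamma[e,e']}{1+D_e}\Bigl(\frac{\Gamma[e,e']}{\Gamma'[e,e']}\Bigr)^{\theta}\Ex e^{\theta\ell_2}.
\]
The first transition and the terminal mark change the weight of each sequence by a bounded factor. We have
\[
k_e:=1-\sum_{e'}w_{ee'}=1-\frac{\Ex e^{\theta\ell}}{1+D_e}\in\Bigl[\frac{D_e}{2(1+D_e)},\frac{D_e}{1+D_e}\Bigr].
\]
Since $w_{e,E+1}>0$, the transient block has row sums below one. The sums over paths from $e$ to $E+1$ therefore converge and solve \eqref{eq:system}. The ratios $w_{ee'}/\Gamma[e,e']$ are bounded above and below, and so is $k_e/D_e$ when $D_e>0$. If $D_e=0$, then $k_e=0$. The first part of Lemma~\ref{lem:forest} gives
\[
\Ex[Je^{\theta\Lambda}]\le C^EL(D)\qquad\text{for some }C\ge1.
\]
Under the probability with density $J/L(D)$, Markov's inequality shows that $e^{\theta\Lambda}\le2C^E$ with probability at least $1/2$. Hence
\[
2B^\circ\ge\Ex\bigl[J\min(1,e^{-\Lambda})\bigr]\ge\tfrac12(2C^E)^{-1/\theta}L(D).
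\]
Lemma~\ref{lem:free} now gives $B\ge c^EL(D)$. The first assertion follows from \eqref{eq:visits} and the inequality of arithmetic and geometric means.

For $\gamma$-mixing $\Gamma$, choose $b=b(a,\delta,\gamma)\ge1$ such that $D_e/b\le\gamma^2/2$ for all $e$. The third part of Lemma~\ref{lem:forest} and \eqref{eq:mix} give $L(D)\ge b^{-E}L(D/b)\ge b^{-E}/\{2(1+I)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Take $\delta_0=1/2$ in Lemma~\ref{lem:onevisit}, so that constants depend only on $a$. For real $\tau$, put
\[
s=\tfrac12+i\tau,\qquad \omega=s(1-s)=|s|^2=\tfrac14+\tau^2,\qquad \Psi(s)=\Ex e^{-s\Lambda}.
\]

\emph{Step 1: an integral for the error.} The identity $e^{-|x|/2}=(2\pi)^{-1}\int e^{-i\tau x}\omega^{-1}d\tau$ and Fubini's theorem give
\begin{equation}\label{eq:fourier}
B^\circ=\frac1{4\pi}\int_{\mathbb R}\Psi(s)\frac{d\tau}{\omega}.
\end{equation}
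Apply the same formula to a normal log-likelihood ratio with mean $\alpha$ and variance $2\alpha$. It gives $\Phi(-\sqrt{\alpha/2})=(4\pi)^{-1}\int e^{-\omega\alpha}\omega^{-1}d\tau$. Consequently, for any random variable $Y\ge0$,
\begin{equation}\label{eq:craig}
\Ex\,\Phi(-\sqrt{Y/2})=\frac1{4\pi}\int_{\mathbb R}\Ex e^{-\omega Y}\frac{d\tau}{\omega}.
\end{equation}
Note that $\Ex e^{-\omega A}=L(\omega D)$.

\emph{Step 2: one visit.} For any complex $z$ with $|z|\le c_0/(2\delta)$, Lemma~\ref{lem:onevisit} gives $\Ex[|\ell|^3e^{|z\ell|}]\le C\delta D_e$. By Taylor's formula,
\[
1-\Ex e^{-z\ell}=zD_e-\tfrac12z^2\Ex\ell^2+O(|z|^3\delta D_e).
\]
The left side vanishes at $z=1$, so $\frac12\Ex\ell^2=D_e\{1+O(\delta)\}$. Taking $z=s$ and using $|s|\ge1/2$, we get
\begin{equation}\label{eq:row}
1-\Ex e^{-s\ell}=\omega D_e\{1+O(\delta|s|)\},\qquad \Ex e^{-s\ell_2}=1+O(\delta|s|).
\end{equation}
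The second estimate uses the exponential moment of $\ell_2$ in Lemma~\ref{lem:onevisit}.

\emph{Step 3: a whole possession.} The transform $\Psi(s)$ is a sum over sequences of types, with weights
\[
w_{ee'}=\Gamma[e,e']^{1-s}\,\Gamma'[e,e']^{s}\;\Ex e^{-s\ell_2}=\Gamma[e,e']\{1+O(\delta|s|)\}
\]
and a factor $1+O(\delta|s|)$ for the terminal mark. We have $|w_{ee'}|\le\sqrt{\Gamma[e,e']\Gamma'[e,e']}$, so the transient block has absolute row sums below one. The sums $U_e$ over paths from $e$ to $E+1$ converge absolutely and solve \eqref{eq:system} with $k_e=1-\Ex e^{-s\ell}$.

Put $s_*=c/(E\delta)$, which is at least one by hypothesis. If $c\le1/2$ is small enough, \eqref{eq:row} and the second part of Lemma~\ref{lem:forest} give $U_e=L_e(\omega D)\{1+O(E\delta|s|)\}$ for $|s|\le s_*$. The numbers $\Gamma[0,e]L_e(\omega D)$ are positive, so summing over the first transition preserves the relative error:
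\begin{equation}\label{eq:psi}
\Psi(s)=L(\omega D)\{1+O(E\delta|s|)\},\qquad |s|\le s_* .
\end{equation}

\emph{Step 4: integration.} For all $\tau$, we have $L(\omega D)\le L(D/4)$. By \eqref{eq:psi} at $\tau=0$, we also have $|\Psi(s)|\le\Psi(1/2)\le CL(D/4)$. Subtract \eqref{eq:craig} with $Y=A$ from \eqref{eq:fourier}, and split the integral at $|s|=s_*$:
\[
\bigl|B^\circ-\Ex\,\Phi(-\sqrt{A/2})\bigr|
\le CL(D/4)\Bigl\{E\delta\int_{|s|\le s_*}\frac{d\tau}{|s|}+\frac1{s_*}\Bigr\}
\le CE\delta\log(1/\delta)\,L(D/4).
\]
For $|\tau|\le1/(2\sqrt E)$, we have $4\omega\le1+1/E$. The third part of Lemma~\ref{lem:forest} then gives $L(\omega D)\ge L(D/4)/3$. Restricting \eqref{eq:craig} to this interval yields
\[
\Ex\,\Phi(-\sqrt{A/2})\ge\frac{L(D/4)}{6\pi\sqrt E}.
\]
The last two displays prove \eqref{eq:approx}.

\emph{Step 5: the Student bounds.} By \eqref{eq:visits} and the inequality of arithmetic and geometric means,
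\[
L(\omega D)\ge\prod_{e=1}^E(1+\omega\kappa_eD_e)^{-1}\ge(1+\omega I/E')^{-E'}.
\]
The middle term is the Laplace transform of $\sum_e\kappa_eD_e\xi_e$. The last term is that of $I\chi^2_{2E'}/(2E')$. By \eqref{eq:craig} and the definition of the Student law,
\begin{equation}\label{eq:tail}
\Pp\bigl(T_{2E'}>\sqrt{I/2}\bigr)=\frac1{4\pi}\int_{\mathbb R}(1+\omega I/E')^{-E'}\frac{d\tau}{\omega}.
\end{equation}
Together with \eqref{eq:approx} and Lemma~\ref{lem:free}, this proves \eqref{eq:student}.

If $\Gamma$ is $\gamma$-mixing, \eqref{eq:mix} gives $L(\omega D)\ge(1-b^2\omega)_+/(1+\omega I)$, where $b=C\delta/\gamma$. The functions $(1-b^2\omega)_+$ and $(1+\omega I)^{-1}$ are both nonincreasing in $|\tau|$. They are thus positively correlated under the probability measure $d\tau/(2\pi\omega)$. Splitting at $|\tau|=1/b$ shows that the first has mean at least $1-2b/\pi$. By \eqref{eq:craig} and \eqref{eq:tail},
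\[
\Ex\,\Phi(-\sqrt{A/2})\ge(1-2b/\pi)\,\Pp\bigl(T_2>\sqrt{I/2}\bigr),
\]
and \eqref{eq:t2} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\Gamma'=\Gamma$, $\eta'=\eta$, and all shapes equal to one. For every type, let the gamma scale be $1$ under $\vt$ and $e^r$ under $\vt'$, where $0<r\le\delta$ is small. Then $B=B^\circ$, $D_0=0$, and $D_1=\dots=D_{E+1}=d:=r+e^{-r}-1$.

Consider the serial chain with $\kappa_e=(I-2d)/(Ed)$, which exceeds one for small $r$. Its divergence is $I-d$, and $L(\omega D)=\{1+\omega(I-2d)/E\}^{-E}$. Approximate its matrix by strictly positive ones. The indicators and $L$ are continuous at the serial matrix, so the divergence is eventually below $I$. By dominated convergence in \eqref{eq:craig},
\[
\Ex\,\Phi(-\sqrt{A/2})\longrightarrow\Pp\bigl(T_{2E}>\sqrt{(I-2d)/2}\bigr).
\]
Estimate \eqref{eq:approx} applies with $r$ in place of $\delta$, uniformly along the approximation. Letting $r\to0$ proves the first inequality of \eqref{eq:upper}.

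For the second, let every transient row have absorption probability $d/(I-2d)$ and equal entries otherwise. This matrix is $\gamma$-mixing for small $r$, because $\gamma<1/E$. Let the probability of immediate loss in the first row tend to zero. In the limit, $M-1$ is geometric and $A$ is exponential with mean $I-2d$. The same argument then gives the Student tail with two degrees of freedom.

The uniform limits follow from \eqref{eq:upper}, \eqref{eq:student} with $E'=E$, and \eqref{eq:t2}. Finally, \eqref{eq:tail} gives $\Pp(T_{2E'}>\sqrt{I/2})\le\frac12\{1+I/(4E')\}^{-E'}$. With Theorem~\ref{thm:poly}, this proves the statements for fixed $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemma~\ref{lem:onevisit} gives $I\le C\lambda_k$. By Theorem~\ref{thm:poly}, for every starting point,
\[
1-\int\max_j\pi_jp_{\vt_j}\ge\int\min(\pi_kp_{\vt_k},\pi_lp_{\vt_l})\ge2\pi_*B\ge c\pi_*\lambda_k^{-E}.
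\]
In the mixing case, the same holds with $\lambda_k^{-1}$.

Let $x_i$ be possession $i$ and $u_{0,i}$ its starting point. The joint density of the possessions and their labels $j_1,\dots,j_n$ is $\prod_i\pi_{j_i}p_{\vt_{j_i}}(x_i\mid u_{0,i})$. The labels are therefore independent given the data, and the first claim follows. Maximize this density over the labels and integrate over $x_n,\dots,x_1$ in turn. Any rule is then entirely correct with probability at most $(1-c\pi_*\lambda_k^{-E})^n$. Summing over the $K!$ permutations gives the second claim.

For attainment, use the pair in the proof of Theorem~\ref{thm:sharp} with $r=\delta$, and let $\beta<1$ be the common value of $\beta_e$. Since $\min(p,p')\le\sqrt{pp'}$, we have $B\le\frac12\Ex\prod_e\beta^{V_e}$. For the serial chain with $\kappa_e=(\lambda_k-1)/E\ge1$, this upper bound equals
\[
\tfrac12\bigl\{1+(\lambda_k-1)(\beta^{-1}-1)/E\bigr\}^{-E}.
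\]
A sufficiently close strictly positive matrix changes both this bound and $\lambda_k$ by at most a factor of two.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3, 467--473.

Amezouwui, K., Gelein, B., Marbac, M. and Sorel, A. (2025). Model-based clustering of football event sequences: a marked spatio-temporal point process mixture approach. arXiv:2511.14297.

Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47, 119--137.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM Journal on Algebraic and Discrete Methods}, 3, 319--329.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proceedings of IEEE MILCOM}, 571--575.

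Freidlin, M. I. and Wentzell, A. D. (1998). \emph{Random Perturbations of Dynamical Systems}, 2nd edition. Springer.

Hasegawa, Y. (2026). Thermodynamics of classifiers. arXiv:2605.24365.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. \emph{Sankhy\=a, Series A}, 44, 173--212.

Khalifa, O. (2026). Consistency of optimal matching-based clustering for mixtures of Markov chains. arXiv:2609.21985.

Lee, J., Jedra, Y., Prouti\`ere, A. and Yun, S.-Y. (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.

Lehmann, E. L. (1988). Comparing location experiments. \emph{The Annals of Statistics}, 16, 521--533.

Miles, C. E. and Webber, R. J. (2024). Variational Markov chain mixtures with automatic component selection. arXiv:2406.04653.

O'Cinneide, C. A. (1991). Phase-type distributions and majorization. \emph{The Annals of Applied Probability}, 1, 219--227.

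O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. \emph{Numerische Mathematik}, 65, 109--120.

Simon, M. K. and Alouini, M.-S. (2005). \emph{Digital Communication over Fading Channels}, 2nd edition. Wiley.

Telek, M. (2000). The minimal coefficient of variation of discrete phase type distributions. In \emph{Advances in Algorithmic Methods for Stochastic Models}, 391--400. Notable Publications.

\endgroup
\end{document}
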